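# The Complexity of Local Minimax Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local minimax points (Jin et al., 2020) are a standard local substitute for the solutions of non-convex sequential games. We determine how hard it is to recognize such a point, and to decide whether one exists, for unconstrained polynomial payoffs of every fixed degree. Both problems are known to be easy for quadratics. We prove that they are ∀ℝ-complete and ∃∀ℝ-complete for cubics, and ∀∃ℝ-complete and ∃∀∃ℝ-complete from degree four on. In contrast to minimization, recognition is no easier at stationary points with an invertible Hessian. For quadratic games on a box, we show that recognition is $\Pi_2^p$-hard and existence is $\Sigma_3^p$-hard. Unless the polynomial hierarchy collapses, an oracle that suffices to approximate the global minimax value does not suffice to locate a local minimax point.

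## 1 Introduction

The difficulty of local optimality in minimization is governed by the degree of the objective. Testing a candidate local minimizer is coNP-hard for quartic polynomials (Murty and Kabadi, 1987) and takes polynomial time for cubics (Ahmadi and Zhang, 2022a). Generative adversarial networks and adversarial training lead instead to sequential games $\min_x\max_y f(x,y)$, with a leader $x$ and a follower $y$. Global solutions of these games are out of reach, so Jin et al. (2020) proposed local minimax points as the target for algorithms. This leaves a basic question:

> *How hard is it to tell whether a point is local minimax, and whether a game has such a point at all?*

Jin et al. (2020) gave a second-order test, which is conclusive when both $\nabla^2 f$ and $\nabla^2_{yy}f$ are invertible. They also showed that local minimax points may fail to exist. Zhang et al. (2022) treated singular $\nabla^2_{yy}f$ and characterized unconstrained quadratic games. Ma et al. (2023) and Chae et al. (2024) sharpened the conditions for *calm* points, where the follower's reply is at most proportional to the leader's move.

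Chae et al. (2023) asked for a first-order method that converges only to local minimax points. Chen et al. (2026) recently constructed one, and Hu and Simchi-Levi (2026) treated calm points with an invertible Hessian. Neither result gives polynomial running time in general. The PPAD-hardness results of Daskalakis et al. (2021) and Bernasconi et al. (2026) concern approximate first-order solutions, which are easy to verify. For local minimax points, the only complexity-theoretic lower bounds we know are those inherited from minimization (Murty and Kabadi, 1987; Ahmadi and Zhang, 2022b), at the level of NP and coNP.

We answer the question in four parts.

- **What is the exact complexity?** Theorem 2.4 settles both problems for every fixed degree, and gives the same answer for calm points.
- **Why are cubics special?** The size of the follower's neighborhood matters only up to a constant factor. With this slack, positivity of a cubic on a ball has a short certificate (Lemma 3.2), which removes one quantifier alternation.
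- **Does an invertible Hessian help?** It does not. Adding terms of degree at most three makes the Hessian at any stationary point invertible without changing the answer (Theorem 4.5).
- **Is the local problem easier than the global one?** For quadratic games on a box, locating a local minimax point is harder than approximating the global value, unless the polynomial hierarchy collapses (Corollary 5.2).

Table 1 lists the results. Longer proofs appear in the appendices.

| Payoff | Recognition | Existence | Reference |
|---|---|---|---|
| unconstrained, degree $\le2$ | P | P | Zhang et al. (2022) |
| unconstrained, degree $3$ | ∀ℝ-complete | ∃∀ℝ-complete | Theorem 2.4 |
| unconstrained, degree $\ge4$ | ∀∃ℝ-complete | ∃∀∃ℝ-complete | Theorem 2.4 |
| on a box, degree $2$ | $\Pi_2^p$-hard | $\Sigma_3^p$-hard | Theorem 5.1 |

*Table 1: Complexity of local minimax points.*

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and balls are closed. $\mathbb S$ is a unit sphere whose dimension is clear from context. $B^\dagger$ is the pseudo-inverse of $B$.

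## 2 Local optimal points and decision problems

The leader chooses $x\in\mathcal X$ and the follower chooses $y\in\mathcal Y$. Until Section 5 we take $\mathcal X=\mathbb R^n$ and $\mathcal Y=\mathbb R^m$. For a candidate $z^*=(x^*,y^*)$, the local envelope is
$$\bar f_\epsilon(x)=\max\{f(x,y):y\in\mathcal Y,\ \|y-y^*\|\le\epsilon\}.$$

**Definition 2.1 (local minimax and calm points).** The point $z^*$ is *local minimax* if

- **(F)** $y^*$ is a local maximizer of $f(x^*,\cdot)$ on $\mathcal Y$, and
- **(L)** for every $\epsilon>0$, we have $\bar f_\epsilon(x)\ge f(z^*)$ for all $x\in\mathcal X$ in some neighborhood of $x^*$.

It is *calm local minimax* if it satisfies (F) and the stronger condition

- **(C)** for some $\lambda>0$, we have $\bar f_{\lambda\|x-x^*\|}(x)\ge f(z^*)$ for all $x\in\mathcal X$ near $x^*$.

The envelope form is equivalent to the definition of Jin et al. (2020); see Zhang et al. (2022, Propositions 3.6 and 3.9). Calm points were introduced by Ma et al. (2023). On closed convex domains, a local minimax point of a $C^1$ payoff satisfies (Zhang et al., 2022, Theorem 3.12)
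$$\nabla_xf(z^*)^\top(x-x^*)\ \ge\ 0\ \ge\ \nabla_yf(z^*)^\top(y-y^*)\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal Y.\tag{2.1}$$

**Definition 2.2 (recognition and existence).** Fix $d$. The input is a polynomial $f$ of degree at most $d$ with rational coefficients, in any number of variables. *Recognition* asks whether a given rational point is local minimax. *Existence* asks whether some real point is local minimax.

The class ∀∃ℝ consists of the problems that reduce, by a polynomial-time many-one reduction, to deciding sentences $\forall u\,\exists v\,\phi(u,v)$. Here $u,v$ are real vectors and $\phi$ is a Boolean combination of integer polynomial inequalities. Other prefixes define ∃ℝ, ∀ℝ, ∃∀ℝ and ∃∀∃ℝ. The classes ∀ℝ, ∃∀ℝ, ∀∃ℝ and ∃∀∃ℝ contain coNP, $\Sigma_2^p$, $\Pi_2^p$ and $\Sigma_3^p$, respectively.

Write $A=\nabla^2_{xx}f$, $B=\nabla^2_{yy}f$ and $C=\nabla^2_{xy}f$ at the candidate point.

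**Theorem 2.3 (quadratic games; Zhang et al., 2022, Theorems 4.1 and 4.4).** *A point of an unconstrained quadratic game is local minimax iff it is stationary, $B\preceq0$, and*
$$x^\top(A-CB^\dagger C^\top)x\ge0\quad\text{whenever }C^\top x\in\operatorname{range}(B).\tag{2.2}$$

Their proof gives a neighborhood in (L) of radius proportional to $\epsilon$, so these points are calm. Both problems therefore reduce to linear algebra for $d\le2$. Our main result covers all remaining degrees.

**Theorem 2.4 (classification by degree).** *For $d=3$, recognition is ∀ℝ-complete and existence is ∃∀ℝ-complete. For every $d\ge4$, recognition is ∀∃ℝ-complete and existence is ∃∀∃ℝ-complete. The same holds for calm local minimax points.*

## 3 Upper bounds

Condition (L) has the prefix $\forall\epsilon\,\exists\delta\,\forall x\,\exists y$. We first make $\delta$ an explicit function of $\epsilon$. Quantifiers over sufficiently small numbers were studied by Bürgisser and Cucker (2009). Our use of effective bounds and repeated squaring to remove them follows Jungeblut et al. (2024) and Schaefer and Štefankovič (2024).

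**Lemma 3.1 (a power of $\epsilon$ suffices).** *For fixed $d$ there is a polynomial $N$ with the following property. Let $f$ have encoding length $s$, put $D=2^{N(s)}$, and let $z^*$ be any real point. Consider the condition*
$$\bar f_\epsilon(x)\ge f(z^*)\quad\text{whenever }0<\epsilon\le t\text{ and }\|x-x^*\|\le t\epsilon^k.\tag{3.1}$$
*Then (L) holds iff (3.1) holds with $k=D$ for some $t\in(0,1]$. Likewise, (C) holds iff (3.1) holds with $k=1$ for some $t\in(0,1]$.*

To refute (3.1), one must exhibit a move $x$ and show that *every* nearby reply fails. For cubics, the second step can be replaced by a certificate.

Call a polynomial $p$ of degree at most three on $\mathbb R^m$ *certified* if there are $y_0\in\mathbb R^m$, $c>0$, $\mu\ge0$ and symmetric matrices $G,T_1,\dots,T_m$ such that
$$\|y_0\|\le1,\qquad \mu(1-\|y_0\|^2)=0,\qquad -G\preceq 2mT_l\preceq G\quad(1\le l\le m),$$
and, identically in $h$,
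$$p(y_0+h)=c\Big(1-\frac{\|h\|^2}{5}\Big)-\mu y_0^\top h+h^\top Gh+\sum_{l=1}^m h_l\,h^\top T_lh.\tag{3.2}$$
A matrix is positive semidefinite iff it equals $UU^\top$ for some square $U$. Being certified is therefore an existential condition of polynomial length in the coefficients of $p$.

**Lemma 3.2 (positivity certificates for cubics).** *A certified polynomial is positive on the unit ball. Conversely, a polynomial of degree at most three that is positive on the ball of radius $108m^3+1$ about the origin is certified.*

Ahmadi and Zhang (2022a) showed that, at a local minimizer, the cubic part is constrained by the kernel of the Hessian. The proof of Lemma 3.2 uses a quantitative form of this principle. It is essential that the radius does not depend on the coefficients, since we apply the lemma to $f(x,\cdot)$ as $x\to x^*$.

**Theorem 3.3 (membership).** *For every fixed $d$, recognition is in ∀∃ℝ and existence is in ∃∀∃ℝ. For payoffs of degree at most three in $y$, they are in ∀ℝ and ∃∀ℝ. The same holds for calm points.*

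## 4 Lower bounds

All reductions in this section start from one normal form.

**Lemma 4.1 (quadratic equations on spheres).** *Let $P$ denote a vector of rational polynomials of degree at most two, in which the coordinates of $\xi$ occur only through their squares. Deciding the sentences*
$$\exists\eta\in\mathbb S:P(\eta)=0,\qquad \forall\xi\in\mathbb S\ \exists\eta\in\mathbb S:P(\xi,\eta)=0,\qquad \exists\zeta\in\mathbb S\ \forall\xi\in\mathbb S\ \exists\eta\in\mathbb S:P(\zeta,\xi,\eta)=0$$
*is hard for ∃ℝ, ∀∃ℝ and ∃∀∃ℝ, respectively.*

To place these equations in an arbitrarily small neighborhood, we homogenize them. Let $v=(v_0,v_\zeta,v_\xi,v_\eta)$ with $v_0\in\mathbb R$. Let $H(v)$ list the quadratic forms
$$v_0^2P(v_\zeta/v_0,v_\xi/v_0,v_\eta/v_0),\quad \|v_\zeta\|^2-v_0^2,\quad\|v_\xi\|^2-v_0^2,\quad\|v_\eta\|^2-v_0^2.$$
For $v\ne0$,
$$H(v)=0\iff v=t(1,\zeta,\xi,\eta)\ \text{ with }t\ne0,\quad\zeta,\xi,\eta\in\mathbb S,\quad P(\zeta,\xi,\eta)=0.\tag{4.1}$$
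A block that is absent from the sentence is omitted from $v$. In a sentence beginning with $\exists\zeta$, a *witness* is a unit vector $\zeta$ that makes the remainder true.

### 4.1 Cubic games

Consider the sentence $\exists\zeta\in\mathbb S\ \forall\eta\in\mathbb S:P(\zeta,\eta)\ne0$. The leader controls $(\zeta,v)$, the follower controls $y$, and
$$f=v_0^3+y^\top E(\zeta,v),\qquad E(\zeta,v)=\big(H(v),\ v_\zeta-v_0\zeta,\ \|\zeta\|^2-1\big).\tag{4.2}$$
Here and below, $z_\zeta$ is the point with the given $\zeta$ and all other coordinates zero.

**Proposition 4.2 (cubic reduction).** *In the game (4.2), $z_\zeta$ is calm local minimax whenever $\zeta$ is a witness. The $\zeta$-component of every local minimax point is a witness.*

### 4.2 Quartic games

Now consider the third sentence of Lemma 4.1. The leader controls $(x,s,w)$ and the follower controls $(\zeta,u,v)$. The vectors $x,u$ have the dimension of $\xi$, the vector $w$ has the dimension of $v$, and $s$ is a scalar. Put
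$$\Pi(x,\zeta,v)=\|H(v)\|^2+\|v_\zeta-v_0\zeta\|^2+\big(\|x\|^2\|v_\xi\|^2-(x^\top v_\xi)^2\big),$$
$$f=(s-\|x\|^2)^2-s^4+w^\top v+2\|v\|^2u^\top x-\|u\|^2-(\|\zeta\|^2-1)^2-\Pi(x,\zeta,v).\tag{4.3}$$

The direction of $x$ poses a challenge $\xi$, and posing it lowers the payoff by about $\|x\|^8$. The follower can recover $\|x\|^2\|v\|^4$ through $u$. This is less than the penalty $\Pi$ unless $v$ encodes an answer $\eta$. The term $w^\top v$ removes unwanted stationary points.

**Proposition 4.3 (quartic reduction).** *In the game (4.3), $z_\zeta$ is calm local minimax whenever $\zeta$ is a witness. The $\zeta$-component of every local minimax point is a witness.*

**Proof of Theorem 2.4.** Membership is Theorem 3.3. The sentence used in (4.2) is the negation of the second form in Lemma 4.1, so deciding it is ∃∀ℝ-hard. Propositions 4.2 and 4.3 thus give both lower bounds for existence.

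For recognition, let $\zeta\in\{\pm1\}$ be a dummy variable that does not occur in $P$. Then $z_1$ is local minimax iff it is calm local minimax iff $1$ is a witness. Deciding the last statement is ∀ℝ-hard for (4.2) and ∀∃ℝ-hard for (4.3). ∎

In these recognition instances, $z_1$ is always stationary and the follower is always at a global maximum. All of the difficulty lies in (L).

### 4.3 Invertible Hessians

In minimization, an invertible Hessian decides whether a stationary point is a local minimizer. In games it does not.

**Example 4.4 (same invertible Hessian, different answers).** Let the leader control $(x,p,q)$ and the follower $(\alpha,\beta)$. The origin is not local minimax for $-x^2+p\alpha+q\beta$. Now add the term $x\alpha\beta$. The follower can take $|\alpha|=|\beta|=\epsilon$ with $x\alpha\beta\ge0$, and flip both signs if needed so that $p\alpha+q\beta\ge0$. This earns at least $\epsilon^2|x|-x^2$, so the origin becomes local minimax.

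This effect can hide an arbitrary game. Given $f$ on $\mathbb R^n\times\mathbb R^m$ with $n,m\ge1$, add leader variables $s\in\mathbb R$, $p\in\mathbb R^m$, $q\in\mathbb R^{n+m+2}$. Add follower variables $w=(\alpha,b,\beta,c)\in\mathbb R\times\mathbb R^n\times\mathbb R\times\mathbb R^m$. Define
$$\tilde f=f(x,y)+K\big[s^2-\|x\|^2-s(\alpha^2+\|b\|^2)+2\alpha b^\top x\big]+p^\top y+2\beta c^\top p+q^\top w.\tag{4.4}$$

**Theorem 4.5 (making the Hessian invertible).** *Let $f\in C^2$ be stationary at the origin and let $2K>\|\nabla^2_{xx}f(0)\|$. Then the origin is a stationary point of $\tilde f$ with an invertible Hessian. It is local minimax for $\tilde f$ iff it is local minimax for $f$.*

The added terms have degree at most three. Translating $z_1$ to the origin gives the following.

**Corollary 4.6 (invertibility does not help).** *At stationary points with an invertible Hessian, recognition of local minimax points remains ∀ℝ-complete for $d=3$ and ∀∃ℝ-complete for $d\ge4$.*

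Optimality conditions often have the form "there exist multipliers such that, for all directions, some inequalities hold." Unless ∀∃ℝ = ∃∀ℝ, no such sentence constructible in polynomial time is both necessary and sufficient for quartic games, even at these points.

So neither calmness nor invertibility lowers the complexity alone. Together they do. The next criterion is essentially contained in the second-order conditions of Ma et al. (2023) and Chae et al. (2024), and we include a proof for completeness.

**Proposition 4.7 (calm points with an invertible Hessian).** *A stationary point of $f\in C^2$ with an invertible Hessian is calm local minimax iff (F) and (2.2) hold.*

In this case only an ordinary local maximality test remains. For cubics it takes polynomial time (Ahmadi and Zhang, 2022a).

## 5 Quadratic games on a box: A case study

We now let $\mathcal X=[0,1]^n$ and $\mathcal Y=[0,1]^m$. With these constraints, degree two already reaches the third level of the polynomial hierarchy.

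**Theorem 5.1 (hardness on a box).** *For quadratic games on a box, recognition is $\Pi_2^p$-hard and existence is $\Sigma_3^p$-hard. This holds even for games in which every local minimax point is a calm vertex.*

**Corollary 5.2 (locating a local minimax point).** *Suppose a polynomial-time algorithm with a $\Sigma_2^p$ oracle, given a quadratic game on a box that has a local minimax point, returns a point at $\ell_\infty$-distance less than $1/2$ from one. Then the polynomial hierarchy collapses to $\mathrm P^{\Sigma_2^p}$.*

**Remark 5.3 (comparison with the global problem).** The same oracle finds a leader strategy whose worst-case payoff is within $2^{-k}$ of the global minimax value, in time polynomial in $k$ and the input length. Indeed, Lipschitz continuity lets us restrict both players to a dyadic grid with polynomially many bits. The question "is there a grid point $x$ with a given prefix such that $f(x,y)\le t$ for all grid points $y$?" lies in $\Sigma_2^p$, so binary search and prefix search apply. Accuracy is measured in value here and in distance in Corollary 5.2.

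## 6 Conclusion

We have classified the recognition and existence of local minimax points in unconstrained polynomial games of every fixed degree. Both problems rise by one level of the real hierarchy between degrees three and four. The bounds are worst-case and concern exact solutions. They limit what optimality conditions can express, and they show that efficient methods need assumptions beyond calmness alone or an invertible Hessian alone. For quadratic games on a box we have proved hardness only, and the exact classes remain to be identified.

## Appendix A. Quantifiers over the reals: Two known results

**Theorem A.1 (quantifier elimination; Basu et al., 2006, Theorem 14.16).** *Fix the number of quantifier blocks and a bound on the degrees. A prenex formula of length $s$ with integer coefficients is equivalent over $\mathbb R$ to a quantifier-free formula whose polynomials have integer coefficients, with degrees and coefficient bit-lengths at most $2^{\operatorname{poly}(s)}$.*

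**Theorem A.2 (bounded sentences; Schaefer and Štefankovič, 2024).** *For each of the prefixes ∃, ∀∃ and ∃∀∃, deciding sentences with that prefix remains complete for the corresponding class when every variable ranges over $[0,1]$ and the quantifier-free part is one integer polynomial equation of bounded degree.*

## Appendix B. Proofs in Section 3

**Proof of Lemma 3.1.** Since $\bar f_\epsilon$ is nondecreasing in $\epsilon$, (3.1) implies (L) for any $k$.

For the converse, let $\Omega$ be the set of positive pairs $(\epsilon,\delta)$ such that $\bar f_\epsilon(x)\ge f(z^*)$ whenever $\|x-x^*\|\le\delta$. It is defined by a ∀∃ formula with free variables $(z^*,\epsilon,\delta)$. Apply Theorem A.1 and substitute $z^*$. Membership in $\Omega$ is then determined by the signs of finitely many real polynomials $Q(\epsilon,\delta)$ of degree less than $D=2^{N(s)}$, for a suitable polynomial $N$.

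Fix one such $Q\not\equiv0$. Let $j$ be the least power of $\delta$ in $Q$, and let $a\epsilon^i$, with $a\ne0$, be the lowest term of the coefficient of $\delta^j$. Since $i<D$, for $0<\delta\le\epsilon^D$ we have
$$\frac{Q(\epsilon,\delta)}{\epsilon^i\delta^j}=a+O(\epsilon)+O(\delta/\epsilon^i)=a+O(\epsilon).$$
For small $t$, every $Q$ therefore has constant sign on the region $\{0<\epsilon\le t,\ 0<\delta\le\epsilon^D\}$. The region is either contained in $\Omega$ or disjoint from it. Under (L) it meets $\Omega$, so (3.1) holds with $k=D$.

If (C) holds, then (3.1) holds with $k=1$ for all small $t\le1/\lambda$. Conversely, assume (3.1) with $k=1$. For $0<\|x-x^*\|\le t^2$, take $\epsilon=\|x-x^*\|/t$. This gives (C) with $\lambda=1/t$. ∎

**Proof of Lemma 3.2.** Suppose $p$ is certified. Let $\|y\|\le1$ and $h=y-y_0$, so that $\|h\|\le2$. If $\mu>0$ then $\|y_0\|=1$, hence $-\mu y_0^\top h=\mu(1-y_0^\top y)\ge0$. Each of the $m$ summands in the last term of (3.2) has absolute value at most $h^\top Gh/m$. Thus $p(y)\ge c/5>0$.

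Conversely, put $R=108m^3$ and suppose $p>0$ on the ball of radius $R+1$. Let $y_0$ minimize $p$ on the unit ball, and put $c=p(y_0)>0$. The KKT conditions give $\nabla p(y_0)=-\mu y_0$ with $\mu\ge0$ and $\mu(1-\|y_0\|^2)=0$. Expand
$$p(y_0+h)=c-\mu y_0^\top h+h^\top Wh+T(h),$$
where $W$ is symmetric and $T$ is a cubic form. Set $G=W+cI/5$. It remains to write $T(h)=\sum_lh_l\,h^\top T_lh$ with suitable matrices $T_l$.

*Step 1: bounding $T$ by $G$.* Let $\omega(h)=-\mu y_0^\top h+T(h)$ be the odd part. Positivity at $y_0\pm h$ gives $|\omega(h)|<c+h^\top Wh$ for $\|h\|\le R$. Also $T(h)=\frac43\big(\omega(h)-2\omega(h/2)\big)$. For $\|h\|=R$ it follows that
$$|T(h)|<4c+2h^\top Wh\le2h^\top Gh,$$
where we used $R^2\ge10$. Hence $G\succ0$ and, by homogeneity,
$$|T(h)|\le\frac2R\,\|h\|\,h^\top Gh\qquad\text{for all }h.\tag{B.1}$$

*Step 2: bounding the coefficients.* Let $e_1,\dots,e_m$ be orthonormal eigenvectors of $G$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_m>0$. For $i\le j\le k$ put
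$$a_1=e_i/\sqrt{\gamma_i},\qquad a_2=e_j/\sqrt{\gamma_j},\qquad a_3=e_k/\sqrt{\gamma_j}.$$
Every $h=\pm a_1\pm a_2\pm a_3$ satisfies $\|h\|\le3/\sqrt{\gamma_j}$ and $h^\top Gh\le9$. The symmetric trilinear form of $T$ is given by
$$T[a_1,a_2,a_3]=\frac1{48}\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,T(\sigma_1a_1+\sigma_2a_2+\sigma_3a_3).$$
By (B.1), $|T[a_1,a_2,a_3]|\le9/(R\sqrt{\gamma_j})$. Equivalently, $|T[e_i,e_j,e_k]|\le9\sqrt{\gamma_i\gamma_j}/R$. In the coordinates $\hat h_i=e_i^\top h$, we therefore have
$$T(h)=\sum_{i\le j\le k}t_{ijk}\hat h_i\hat h_j\hat h_k,\qquad|t_{ijk}|\le54\sqrt{\gamma_i\gamma_j}/R.$$

*Step 3: the decomposition.* For each $k$, let $Q_k(h)=\sum_{i,j:\,i\le j\le k}t_{ijk}\hat h_i\hat h_j$. By Cauchy–Schwarz,
$$|Q_k(h)|\le\frac{54}R\Big(\sum_i\sqrt{\gamma_i}\,|\hat h_i|\Big)^2\le\frac{54m}R\,h^\top Gh.$$
Define $T_l$ by $h^\top T_lh=\sum_k(e_k)_lQ_k(h)$. Then $T(h)=\sum_lh_l\,h^\top T_lh$, and
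$$|h^\top T_lh|\le\frac{54m^2}R\,h^\top Gh=\frac{h^\top Gh}{2m}.\qquad∎$$

**Proof of Theorem 3.3.** Take $k=D$ for local minimax points and $k=1$ for calm ones. Let $\Psi(z^*,t)$ be the conjunction of (3.1) and the statement that $f(x^*,y)\le f(z^*)$ whenever $\|y-y^*\|\le t$. By Lemma 3.1, $z^*$ is a point of the required kind iff $\Psi(z^*,t)$ holds for some $t\in(0,1]$. If $\Psi$ holds for $t$, it holds for all smaller positive values.

The power $\epsilon^D$ can be introduced through $N(s)$ universally quantified variables, each assumed to be the square of the previous one. Thus $\Psi$ is a ∀∃ formula of polynomial length and bounded degree. Prefixing $\exists z^*\,\exists t$ puts existence in ∃∀∃ℝ.

For recognition, $z^*$ is rational and $t$ is the only free variable. By Theorem A.1 and Cauchy's lower bound on nonzero roots, the truth value of $\Psi$ is constant on $(0,t_0]$. Here $t_0=2^{-2^{N'}}$, and $N'$ is a fixed polynomial in the input length. It therefore suffices to decide $\Psi(z^*,t_0)$. Introducing $t_0$ by repeated squaring with universal variables gives a ∀∃ sentence.

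Now let $f$ have degree at most three in $y$, and put $p_{x,\epsilon}(h)=f(z^*)-f(x,y^*+\epsilon h)$. With $R'=108m^3+1$, Lemma 3.2 gives
$$\bar f_\epsilon(x)\ge f(z^*)\ \Longrightarrow\ p_{x,\epsilon}\text{ is not certified}\ \Longrightarrow\ \bar f_{R'\epsilon}(x)\ge f(z^*).$$
Obtain $\Psi'$ from $\Psi$ by replacing the conclusion of (3.1) with the middle statement. Then $\Psi$ implies $\Psi'$, and $\Psi'$ implies (F) and (L). For $k=1$, it also implies (C) with $\lambda=R'/t$. The formula $\Psi'$ is purely universal, and it too persists when $t$ decreases. Repeating the two arguments above with $\Psi'$ gives membership in ∃∀ℝ and ∀ℝ. ∎

## Appendix C. Proofs in Section 4

**Proof of Lemma 4.1.** Start from Theorem A.2. Consider a block $a\in[0,1]^r$ other than the last. The map $a_i=\min\{1,r\xi_i^2\}$, for $1\le i\le r$, sends the unit sphere of $\mathbb R^{r+1}$ onto $[0,1]^r$. Quantify over this sphere instead, and move $a$ into the last block together with new variables $\alpha_i,\beta_i$. Add the equations
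$$a_i=1-\alpha_i^2,\qquad a_i=r\xi_i^2-\beta_i^2,\qquad\alpha_i\beta_i=0.$$
They are solvable exactly when $a_i=\min\{1,r\xi_i^2\}$.

For an original variable $a$ of the last block, express $a\in[0,1]$ by $a=\alpha^2$ and $\alpha^2+\beta^2=1$. Reduce the given equation to quadratic ones by introducing variables for the partial products of its monomials.

In every solution, the last block has norm at most an integer $\rho$ that is polynomial in the input length. Rescale that block by $1/\rho$ and append one coordinate that occurs in no equation. The block may then be required to lie on the unit sphere. ∎

**Proof of Proposition 4.2.** For a unit vector $\zeta^*$, let $Z=\{v:E(\zeta^*,v)=0\}$. By (4.1), $Z$ is closed under multiplication by real scalars, and its nonzero elements have $v_0\ne0$. Moreover, $Z=\{0\}$ iff $\zeta^*$ is a witness.

Let $\zeta^*$ be a witness. At $z_{\zeta^*}$ the payoff is zero for every $y$, so (F) holds. By compactness there is $\kappa>0$ such that $\|(H(v),v_\zeta-v_0\zeta)\|\ge\kappa$ for all unit $v$ and all $\zeta$ near $\zeta^*$. Hence $\|E(\zeta,v)\|\ge\kappa\|v\|^2$ for such $\zeta$ and $\|v\|\le1$. With $\epsilon=\|v\|/\kappa$,
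$$\bar f_\epsilon(\zeta,v)=v_0^3+\epsilon\|E(\zeta,v)\|\ge0.$$
This proves (C).

Conversely, let $((\zeta^*,v^*),y^*)$ be local minimax. Since $f$ is affine in $y$, (F) gives $E(\zeta^*,v^*)=0$. Thus $\|\zeta^*\|=1$ and $v^*\in Z$. For $v\in Z$ the payoff at $(\zeta^*,v)$ is $v_0^3$ regardless of $y$. By (L), $v^*$ is a local minimizer of $v_0^3$ on $Z$.

If $Z\ne\{0\}$, then $v^*$ lies on a line through the origin that is contained in $Z$. The function $v_0^3$ is strictly monotone on that line, a contradiction. So $Z=\{0\}$. ∎

**Proof of Proposition 4.3.** The three terms of $\Pi$ are nonnegative, and $f(z_\zeta)=0$ for unit $\zeta$.

*Witnesses give calm points.* Let $\zeta^*$ be a witness. When $(x,s,w)=0$ we have $f\le0$, so (F) holds. Now let $\|x\|,|s|\le1/4$. Then
$$(s-\|x\|^2)^2-s^4\ge-16\|x\|^8.$$
This is clear if $|s|\le2\|x\|^2$. Otherwise $(s-\|x\|^2)^2\ge s^2/4\ge s^4$.

If $x=0$, the follower obtains $f\ge0$ without moving. If $x\ne0$, put $\xi=x/\|x\|$ and choose a unit $\eta$ with $P(\zeta^*,\xi,\eta)=0$. The follower keeps $\zeta^*$ and plays
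$$v=\pm\tfrac12\|x\|\,(1,\zeta^*,\xi,\eta),\qquad u=\|v\|^2x,$$
with the sign chosen so that $w^\top v\ge0$. Then $\|v\|=\|x\|$ and $\Pi=0$, so $f\ge\|x\|^6-16\|x\|^8\ge0$. The follower has moved by at most $2\|x\|$, which proves (C).

*Every local minimax point has the form $z_{\zeta^*}$.* By (2.1), such a point is stationary. Differentiating in $w$ gives $v=0$. Apart from $w^\top v$, all terms containing $v$ are at least quadratic in $v$. Differentiating in $v$ and $u$ therefore gives $w=0$ and $u=0$. The equations for $x$ and $s$ become
$$(s-\|x\|^2)x=0,\qquad s-\|x\|^2=2s^3.$$
If $x\ne0$, they give $s=\|x\|^2$ and $s=0$, which is impossible. Hence $x=0$ and $s\in\{0,\pm1/\sqrt2\}$.

Condition (F), applied to $\zeta$ alone, forces $\|\zeta^*\|=1$. Along $x=0$, $w=0$, every local envelope then equals $s^2-s^4$. This function has strict local maxima at $\pm1/\sqrt2$, so (L) forces $s=0$.

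*The vector $\zeta^*$ is a witness.* Suppose some unit $\xi$ has no unit $\eta$ with $P(\zeta^*,\xi,\eta)=0$. By (4.1), a nonzero $v$ with $\Pi(\xi,\zeta^*,v)=0$ would equal $t(1,\zeta^*,\pm\xi,\eta)$ with $P(\zeta^*,\pm\xi,\eta)=0$. This is impossible because $P$ is even in $\xi$. By compactness there are $\kappa,\epsilon_0\in(0,1]$ such that
$$\Pi(\xi,\zeta,v)\ge\kappa\qquad\text{whenever }\|v\|=1,\ \|\zeta-\zeta^*\|\le\epsilon_0.$$

Put $\epsilon=\min\{\epsilon_0,\sqrt\kappa\}$. For $0<\delta\le\sqrt\kappa$, let the leader play $(x,s,w)=(\delta\xi,\delta^2,0)$. Consider any reply within distance $\epsilon$, and write $r=\|v\|$. The three terms of $\Pi$ scale as $r^4$, $r^2$ and $\delta^2r^2$. Since $\delta^2,r^2\le\kappa$,
$$\Pi(x,\zeta,v)\ge\kappa\min\{r^4,\delta^2r^2\}\ge\delta^2r^4\ge2r^2u^\top x-\|u\|^2.$$
Hence $f\le-\delta^8<0$ for every such reply. Letting $\delta\to0$ contradicts (L). ∎

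**Proof of Theorem 4.5.** Assume $f(0)=0$, and let $f_2$ be the quadratic Taylor term of $f$. The added terms contain no linear part, so the origin is stationary. The quadratic Taylor term of $\tilde f$ is
$$f_2(x,y)+K(s^2-\|x\|^2)+p^\top y+q^\top w.$$
Take a vector in the kernel of its Hessian. The rows for $p,q,w,s$ give $y=0$, $w=0$, $q=0$ and $s=0$. The rows for $x$ then give $(A-2KI)x=0$, so $x=0$. Finally the rows for $y$ give $p=0$. The Hessian is therefore invertible.

When all leader variables vanish, $\tilde f=f(0,y)$. So (F) holds for $\tilde f$ iff it holds for $f$.

Suppose (L) holds for $\tilde f$. Given $x$, let the leader also play $s=\|x\|$, $p=0$ and $q=0$. The bracket in (4.4) is at most $-\|x\|(|\alpha|-\|b\|)^2\le0$. Thus $\tilde f\le f(x,y)$ for every reply, and (L) holds for $f$.

Suppose (L) holds for $f$, and fix $\epsilon\in(0,1)$. For all sufficiently small leader moves, we have $|s|,\|x\|\le\epsilon^2$, and there is $y$ with $\|y\|\le\epsilon^2$ and $f(x,y)\ge0$. Complete the reply as follows.

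- Take $\beta=\epsilon$ and $\|c\|=\epsilon$ with $c^\top p=\epsilon\|p\|$. Then $p^\top y+2\beta c^\top p\ge0$.
- If $s\ge\|x\|$, take $\alpha=0$ and $b=0$. The bracket is $s^2-\|x\|^2\ge0$.
- If $s<\|x\|$, take $\alpha=\epsilon$ and $\|b\|=\epsilon$ with $b^\top x=\epsilon\|x\|$. The bracket is $(\|x\|-s)(2\epsilon^2-\|x\|-s)\ge0$.
- Replace $w$ by $-w$ if necessary so that $q^\top w\ge0$. No other term changes.

This reply has norm at most $3\epsilon$ and gives $\tilde f\ge0$. So (L) holds for $\tilde f$. ∎

**Proof of Proposition 4.7.** Take $z^*=0$ and $f(0)=0$, and assume (F), so that $B\preceq0$. Put $S=A-CB^\dagger C^\top$ and
$$U=\{x:C^\top x\in\operatorname{range}B\}=(C\ker B)^\perp.$$
The function $\sup_yf_2(x,y)$ equals $\frac12x^\top Sx$ on $U$ and $+\infty$ elsewhere.

If (C) holds, apply it to $\delta x$, divide the payoff by $\delta^2$, and pass to a convergent subsequence of the replies divided by $\delta$. This gives $\sup_yf_2(x,y)\ge0$ for every $x$, which is (2.2).

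Conversely, assume (2.2). If $x\in U$ and $x^\top Sx=0$, then $Sx\perp U$, so $Sx=Ck$ for some $k\in\ker B$. The vector $(x,-B^\dagger C^\top x-k)$ lies in the kernel of the Hessian, hence $x=0$. Thus every unit $x$ has some $y$ with $f_2(x,y)>0$. By compactness, finitely many vectors $y$ suffice to achieve $f_2(x,y)\ge\kappa$ for all unit $x$, with a fixed $\kappa>0$. Taylor's theorem gives $f(\delta x,\delta y)\ge\kappa\delta^2-o(\delta^2)$ uniformly, which proves (C). ∎

## Appendix D. Proofs in Section 5

**Proof of Theorem 5.1.** Let $\varphi(\zeta,\xi,\eta)$ be a 3-CNF formula, where $\xi$ has $b\ge1$ variables. Deciding $\exists\zeta\,\forall\xi\,\exists\eta\,\varphi$ over Boolean values is $\Sigma_3^p$-complete. Without $\zeta$ it is $\Pi_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976).

*Step 1: the game.* All variables lie in $[0,1]$.

- The leader controls a scalar $\alpha$ and a vector $x$. The vector has a coordinate $x_0$ and a coordinate $x_\ell$ for each literal $\ell$ of $\xi$.
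- The follower controls a scalar $\beta$, a vector $r$ indexed by the variables of $\zeta$, and a vector $v$. The latter has a coordinate $v_0$, a coordinate $v_\ell$ for each literal of $\zeta,\xi,\eta$, and a coordinate $v_c$ for each clause $c$.

Write $r_\ell=r_j$ for $\ell=\zeta_j$ and $r_\ell=1-r_j$ for $\ell=\neg\zeta_j$. Let $M=\dim v\ge\dim x$ and $K=100b^2$. Summing over complementary pairs of literals, define
$$S(x)=\sum_{\{\ell,\neg\ell\}}\big[(x_\ell+x_{\neg\ell}-x_0)^2+x_\ell x_{\neg\ell}\big],$$
$$V(v)=\sum_{\{\ell,\neg\ell\}}\big[(v_\ell+v_{\neg\ell}-v_0)^2+v_\ell v_{\neg\ell}\big]+\sum_c\Big(\sum_{\ell\in c}v_\ell-v_0-v_c\Big)^2,$$
$$q_0=KS(x)-KV(v)-x_0^2+x_0v_0-2\sum_{\ell\text{ of }\xi}x_\ell v_{\neg\ell},\qquad q=32Mq_0+\tfrac12\|x\|^2-\tfrac12\|v\|^2.$$
The Hessian $J$ of $q$ is an integer matrix congruent to the identity modulo $2$. All its principal minors are odd, hence nonzero.

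Put $\tau=1/\max_{i,j}|J_{ij}|\le1$, and let $\sigma$ be the sum of all coordinates of $x$ and $v$. The payoff is
$$f=q-\sum_jr_j(1-r_j)-\sum_{\ell\text{ of }\zeta}r_\ell v_{\neg\ell}+\beta(\beta+\sigma-\tau)+(M+1)\alpha(1-2\beta).$$
The last two terms adapt the example of Jin et al. (2020) that has no local minimax point.

For Boolean $r$, let $z_r$ be the vertex with this $r$ and all other coordinates zero. Then $f(z_r)=0$. Condition (F) holds at $z_r$, because at $x=0$, $\alpha=0$ every term is nonpositive near $z_r$.

*Step 2: rounding.* Put $\theta=1/(10b)$, and suppose $KV(v)<v_0^2$. In each complementary pair, the smaller coordinate is below $\theta v_0$, and the larger exceeds $(1-2\theta)v_0>v_0/2$. Declare the larger literal true. For each clause,
$$\sum_{\ell\in c}v_\ell>(1-\theta)v_0>3\theta v_0,$$
so this assignment satisfies $\varphi$. In the same way, if $KS(x)<x_0^2$, then $x$ rounds to an assignment $\xi$ whose false literals have $x_\ell<\theta x_0$.

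*Step 3: only the vertices $z_r$ can be local minimax.* Consider a local minimax point. The payoff is strictly convex in $\beta$ and in each $r_j$ separately, so (F) makes them Boolean. Since $\partial_\alpha f=(M+1)(1-2\beta)$, condition (2.1) gives $\alpha=\beta$. If both equal $1$, then
$$\partial_\beta f=2+\sigma-\tau-2(M+1)<0,$$
which contradicts (F). Hence $\alpha=\beta=0$, and (F) in the variable $\beta$ gives $\sigma<\tau$.

It follows that all coordinates of $(x,v)$ are below $1$ and that $\|\nabla q\|_\infty<1$. If $r_\ell=1$, then $\partial f/\partial v_{\neg\ell}<0$, so $v_{\neg\ell}=0$. On the support $I$ of $(x,v)$, the partial derivatives of $f$ and $q$ therefore agree, and by (2.1) they vanish. This says $J_{II}(x,v)_I=0$. Since principal submatrices of $J$ are invertible, $I$ is empty.

*Step 4: if $\forall\xi\,\exists\eta\,\varphi(r,\xi,\eta)$ holds, then $z_r$ is calm.* Let the leader play a small $(x,\alpha)$. The follower keeps $r$ and $\beta=0$. If $KS(x)\ge x_0^2$, the reply $v=0$ gives $f\ge0$.

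Otherwise round $x$ to $\xi$ and choose $\eta$ satisfying $\varphi(r,\xi,\eta)$. Set $v_0=4x_0$. Set $v_\ell=v_0$ for true literals and $v_\ell=0$ for false ones, and set $v_c=\sum_{\ell\in c}v_\ell-v_0$. All coordinates of $v$ lie in $[0,8x_0]$. Moreover,
$$V(v)=0,\qquad\sum r_\ell v_{\neg\ell}=0,\qquad\sum x_\ell v_{\neg\ell}\le b\theta x_0v_0=x_0v_0/10.$$
Hence $q_0\ge2x_0^2$, and $f\ge q\ge64Mx_0^2-32Mx_0^2\ge0$. The follower has moved by at most $8\sqrt M\,x_0$, so (C) holds.

*Step 5: otherwise $z_r$ is not local minimax.* Choose $\xi$ for which no $\eta$ satisfies $\varphi(r,\xi,\eta)$. The leader plays $\alpha=0$ and $x_0=\delta$, with $x_\ell=\delta$ on the true literals of $\xi$ and $x_\ell=0$ on the false ones. Then $S(x)=0$. Let $e(v)$ be the sum of $v_\ell$ over the literals of $\zeta$ that are false under $r$.

If $KV(v)\ge v_0^2$, then $q_0\le-v_0^2+\delta v_0-\delta^2\le-\frac34\delta^2$. Otherwise $v$ rounds to a satisfying assignment, which must disagree with $\xi$ or with $r$. A disagreement with $\xi$ gives $\sum x_\ell v_{\neg\ell}\ge\delta v_0/2$, and one with $r$ gives $v_0\le2e(v)$. In all cases $q_0\le-\frac34\delta^2+2\delta e(v)$. Since $\|x\|^2\le M\delta^2$,
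$$q\le-\delta^2+64M\delta\,e(v).$$

Fix a sufficiently small radius $\epsilon$. For all small $\delta$ and all replies $(\beta,r',v)$ within that radius, we have $\beta+\sigma\le\tau$, and $r'_\ell\ge1/2$ whenever $r_\ell=1$. Therefore
$$f\le-\delta^2+\big(64M\delta-\tfrac12\big)e(v)<0$$
for all small $\delta>0$, and (L) fails.

The local minimax points are thus exactly the vertices $z_r$ for which $\forall\xi\,\exists\eta\,\varphi(r,\xi,\eta)$ holds, and all of them are calm. This proves the claim for existence. Omitting $\zeta$ and testing the origin proves the claim for recognition. ∎

**Proof of Corollary 5.2.** Run the algorithm on the game above, and reject if it does not return a point within its time bound. Otherwise round the $r$-coordinates of its output to Boolean values, and ask the oracle whether $\forall\xi\,\exists\eta\,\varphi(r,\xi,\eta)$ holds. If the original sentence is true, rounding recovers a witness. If it is false, no $r$ passes the test. Hence $\Sigma_3^p\subseteq\mathrm P^{\Sigma_2^p}$. The latter class is closed under complement, so the hierarchy collapses to it. ∎

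## References

A. A. Ahmadi and J. Zhang. Complexity aspects of local minima and related notions. *Advances in Mathematics*, 397, 2022a.

A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 195, 2022b.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.

P. Bürgisser and F. Cucker. Exotic quantifiers, complexity classes, and complete problems. *Foundations of Computational Mathematics*, 9, 2009.

J. Chae, K. Kim, and D. Kim. Open problem: Is there a first-order method that only converges to local minimax optima? In *COLT*, 2023.

J. Chae, K. Kim, and D. Kim. Two-timescale extragradient for finding local minimax points. In *ICLR*, 2024.

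Y. Chen, K. Cui, J. Kim, and W. Tang. First-order convergence to local minimax points. arXiv:2612.22308, 2026.

C. Daskalakis, S. Skoulakis, and M. Zampetakis. The complexity of constrained min-max optimization. In *STOC*, 2021.

H. Hu and D. Simchi-Levi. Beyond second-order stationarity: Finding local minimax points with gradient and comparison oracles. arXiv:2611.38362, 2026.

C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? In *ICML*, 2020.

P. Jungeblut, L. Kleist, and T. Miltzow. The complexity of the Hausdorff distance. *Discrete & Computational Geometry*, 71, 2024.

X. Ma, W. Yao, J. J. Ye, and J. Zhang. Calm local optimality for nonconvex-nonconcave minimax problems. arXiv:2306.17443, 2023.

K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39, 1987.

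M. Schaefer and D. Štefankovič. Beyond the existential theory of the reals. *Theory of Computing Systems*, 68, 2024.

L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3, 1976.

C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3, 1976.

G. Zhang, P. Poupart, and Y. Yu. Optimality and stability in non-convex smooth games. *Journal of Machine Learning Research*, 23, 2022.
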